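# A PSEUDOMONOTONE VECTOR VARIATIONAL INEQUALITY WITHOUT SOLUTIONS ON A WEAK\* COMPACT SET

Claude

*Autonomous unpublished manuscript*

On a weak\* compact convex subset of $\ell_\infty$ we construct a single-valued, Lipschitz, pseudomonotone operator whose vector variational inequality has no solution. Its values are weak\* continuous, and the cone is constant, weak\* closed and has nonempty interior. In this setting monotone problems and scalar pseudomonotone problems are always solvable. The example transfers to the dual of every space containing $\ell_1$, whereas separable duals admit no locally Lipschitz example. We also show that, for multivalued operators and moving cones, the norm compactness of the values in the existence theorem of Daniilidis and Hadjisavvas cannot be weakened to compactness in the strong operator topology.

## 1. Introduction

Let $X,Y$ be real Banach spaces, $K\subseteq X$ a nonempty convex set, and $C\ne Y$ a convex cone in $Y$ with nonempty interior. For $T\colon K\to L(X,Y)$, the vector variational inequality problem (VVIP) asks for $x_0\in K$ such that

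$$T(x_0)(x-x_0)\notin-\operatorname{int}C\quad\text{for all }x\in K.$$

Lee, Kim, Lee and Cho [12] stated an existence theorem for pseudomonotone operators. Daniilidis and Hadjisavvas [4] found that a set used in its proof need not be weakly closed. For weakly compact $K$ they recovered existence in two ways: by scalarisation when $T$ is monotone [4, Theorem 3], and by requiring completely continuous values when $T$ is pseudomonotone [4, Theorem 1]. Other existence theorems assume that $Y\setminus(-\operatorname{int}C)$ is weakly closed [11, 16]. The example in [4, Remark 2] refutes only a step of the faulty proof: its operator is monotone, and its VVIP is solvable.

The scalar theory, for which see [15], is not tied to the weak topology. It applies to spaces in duality [2], and in particular to predual-valued operators on weak\* compact sets [3]. Both arguments of [4] extend to that setting (Proposition 1). We ask whether the extra assumption on the values of a pseudomonotone operator is then really needed.

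Theorem 1 shows that it is, even for a Lipschitz operator and a constant cone. We know of no earlier example of this kind. Theorem 2 shows that no locally Lipschitz example exists in a separable dual. Together they give exact criteria for two classes of domains. Our set is not weakly compact, so Theorem 1 does not contradict the statement in [12]. Theorem 3 returns to the weak topology and shows that the other condition on the values in [4, Theorem 1], norm compactness, is also needed.

Except in Theorem 3, we make the following assumptions. The spaces $X=Z^*$ and $Y=W^*$ are duals, $K$ is weak\* compact, $C$ is weak\* closed, and $T$ takes its values in the space $L_*(X,Y)$ of weak\*-to-weak\* continuous operators. Interiors, continuity and Lipschitz conditions refer to norms unless stated otherwise.

Fix $e\in\operatorname{int}C$ and let $\Delta=\{f\in W: f\ge0\text{ on }C,\ f(e)=1\}$. This set is nonempty and bounded. By the bipolar theorem, $y\in-\operatorname{int}C$ exactly when $\sup_{f\in\Delta}f(y)<0$. The function

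$$\sigma(x,v)=\sup_{f\in\Delta}f(T(x)v)$$

is sublinear and weak\* lower semicontinuous in $v$. A point $x_0$ solves the VVIP exactly when $\sigma(x_0,x-x_0)\ge0$ for all $x\in K$.

The operator $T$ is *monotone* if $(T(y)-T(x))(y-x)\in C$ for all $x,y\in K$. It is *pseudomonotone*, in the sense of [4, 12], if

$$\sigma(y,y-x)<0\ \Longrightarrow\ \sigma(x,y-x)<0\qquad(x,y\in K).\tag{1}$$

## 2. The main results

We first record what the arguments of [4] give.

**Proposition 1.** *Let $T$ be continuous. The VVIP has a solution if $T$ is pseudomonotone and every $T(x)$ is a compact operator, or if $T$ is monotone.*

**Proof.** In the first case $T(y)$ is weak\*-to-norm continuous on $K$, so $F(y)=\{x\in K:\sigma(y,y-x)\ge0\}$ is weak\* closed. If $x$ is a convex combination of $y_1,\dots,y_n\in K$, sublinearity gives $\sigma(x,y_i-x)\ge0$ for some $i$, and then $x\in F(y_i)$ by (1). Fan's lemma [8] yields $x_0\in\bigcap_yF(y)$. Taking $y=x_0+t(x-x_0)$ and letting $t\downarrow0$ shows that $x_0$ is a solution. In the second case, apply the first to $f\circ T$ for some $f\in\Delta$. ∎

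For $X=\ell_\infty$ one may read "completely continuous" for "compact" here. Indeed, a completely continuous operator on $\ell_\infty$ is weakly compact. If it is an adjoint, its preadjoint is a weakly compact operator into $\ell_1$, hence compact by Schur's theorem.

For the example, let $Z=\ell_1(\mathbf N\times\mathbf N)$ and $X=\ell_\infty(\mathbf N\times\mathbf N)$. Write $x^m\in\ell_\infty$ for the $m$-th row of $x$, and consider the weak\* compact convex set

$$K_0=\{x\in X:\ 1\ge x^m(1)\ge x^m(2)\ge\dots\ge0\text{ for all }m\}.$$

Let $p_k$ be the row consisting of $k$ ones followed by zeros. For $x\in K_0$ put

$$\bar x(i)=\limsup_m x^m(i),\qquad \tau_k(x)=\bar x(k)-\lim_i\bar x(i).$$

The sequence $\bar x$ is nonincreasing, so $0\le\tau_k(x)\le1$ and $\tau_k(x)\to0$. Also $|\tau_k(x)-\tau_k(y)|\le2\|x-y\|$.

We shall arrange that, when $\tau_k(x)$ is small, replacing all rows from the $k$-th on by $p_k$ is a descent direction at $x$. Combinations of these moves will be admitted with an error in each row. The point of the construction is that, on moving backwards along such a direction, the permitted error grows at least as fast as the actual error.

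Let $c_{mk}=\min\{1,m/k\}$. For a nonnegative sequence $\lambda\in\ell_1$ write

$$\Lambda=\sum_k\lambda_k,\qquad \Lambda_m=\sum_{k\le m}\lambda_k,\qquad R_k=\sum_{j\ge k}\lambda_j,\qquad N_m=\sum_kc_{mk}\lambda_k .$$

Then $\Lambda_m\le N_m\le\Lambda$, and

$$\sum_kc_{mk}\lambda_kR_k\ge\tfrac12\Lambda N_m,\qquad \sum_k\lambda_kR_k\ge\tfrac12\Lambda^2.\tag{2}$$

Indeed, $c_{mk}$ is nonincreasing in $k$, so in $\Lambda N_m=\sum_{j,k}c_{mk}\lambda_k\lambda_j$ the terms with $j<k$ contribute no more than those with $j>k$. The second inequality is proved in the same way; it is the elementary fact behind Gossez's operator [9].

For $x\in K_0$, $v\in X$ and $0\le r\le1/16$ define

$$u^m(x,v,\lambda)=v^m-\sum_{k\le m}\lambda_k(p_k-x^m),\qquad b_m(x,\lambda)=\sum_kc_{mk}\lambda_k\Big(\frac1{16}-3\tau_k(x)\Big),$$

$$H_r(x,v,\lambda)=\sup_m\big(\|u^m(x,v,\lambda)\|-b_m(x,\lambda)-rN_m\big),\qquad \sigma_r(x,v)=\inf_{\lambda\ge0}H_r(x,v,\lambda).$$

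The example is given by $\sigma_0$. The parameter $r$ serves only to represent $\sigma_0$ by a Lipschitz operator.

**Lemma 1.** *The function $\sigma_r(x,\cdot)$ is sublinear and weak\* lower semicontinuous, and $|\sigma_r(x,v)|\le\|v\|$. Moreover,*

$$\sigma_0(x,v)\le\sigma_r(x,v)+16r\|v\|,\qquad \sigma_r(x,v)\le\sigma_0(y,v)\ \text{ if }\ 7\|x-y\|\le r.\tag{3}$$

**Proof.** We first show that

$$H_r(x,v,\lambda)\ge\Lambda/8-\|v\|.\tag{4}$$

Since $H_r(x,v,0)=\|v\|$, we may assume $\Lambda>0$. Put $\alpha=H_r(x,v,\lambda)$, $s=\sum_k\lambda_k\tau_k(x)\ge0$ and $\beta=\limsup_m\|u^m\|$. As $c_{mk}\to1$ for $m\to\infty$, we have $\beta\le\alpha+\Lambda/8-3s$. Taking upper limits in

$$\Lambda_mx^m(i)=\sum_{i\le k\le m}\lambda_k-v^m(i)+u^m(i)$$

gives $|\Lambda\bar x(i)-R_i|\le\|v\|+\beta$. Using this for $i=k$ and for $i\to\infty$, we obtain $R_k\le\Lambda\tau_k(x)+2\|v\|+2\beta$. Multiply by $\lambda_k/\Lambda$ and sum. By (2),

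$$\Lambda/2\le s+2\|v\|+2\beta\le2\|v\|+2\alpha+\Lambda/4,$$

which is (4).

It follows that $|\sigma_r(x,v)|\le\|v\|$, and that the infimum may be restricted to $\Lambda\le16\|v\|$. Since $H_0\le H_r+r\Lambda$, this gives the first part of (3). Replacing $x$ by $y$ changes $\|u^m\|$ by at most $N_m\|x-y\|$ and $b_m$ by at most $6N_m\|x-y\|$, which gives the second part. The function $\sigma_r(x,\cdot)$ is sublinear because $H_r$ is jointly sublinear in $(v,\lambda)$.

Finally, fix $x$ and give $X$ and $\ell_1=c_0^*$ their weak\* topologies. Each coordinate of $u^m$ is continuous in $(v,\lambda)$. So are $b_m$ and $N_m$, because $c_{mk}\to0$ as $k\to\infty$. Hence, for any $\rho$ and $\alpha$, the set

$$\{(v,\lambda):\ \|v\|\le\rho,\ \lambda\ge0,\ H_r(x,v,\lambda)\le\alpha\}$$

is closed. It is bounded by (4), so it is compact. Projecting onto $X$ and intersecting over $\alpha>\alpha_0$, we find that $\{v:\|v\|\le\rho,\ \sigma_r(x,v)\le\alpha_0\}$ is weak\* compact. By the Krein–Šmulian theorem, the convex set $\{v:\sigma_r(x,v)\le\alpha_0\}$ is weak\* closed. ∎

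**Lemma 2.** *The function $\sigma_0$ satisfies (1) on $K_0$. For every $x\in K_0$ there is $z\in K_0$ with $\sigma_0(x,z-x)<0$.*

**Proof.** Let $v=y-x$ and suppose that $H_0(y,v,\lambda)<0$. Write $u^m=u^m(y,v,\lambda)$. From $0\le\|u^m\|\le b_m(y,\lambda)$ we get

$$\|u^m\|\le\frac{\Lambda}{16},\qquad 3\sum_kc_{mk}\lambda_k\tau_k(y)\le\frac{N_m}{16}.\tag{5}$$

Since $\|p_k-y^m\|\le1$, it follows that $\|v^m\|\le17\Lambda/16$. Now $u^m(x,v,\lambda)=u^m-\Lambda_mv^m$, so

$$\|u^m(x,v,\lambda)\|\le\|u^m\|+\tfrac{17}{16}\Lambda N_m.\tag{6}$$

Next, $x^m=(1+\Lambda_m)y^m-\sum_{k\le m}\lambda_kp_k-u^m$. Taking upper limits gives $|\bar x(i)-(1+\Lambda)\bar y(i)+R_i|\le\Lambda/16$ for all $i$. Therefore

$$\tau_k(y)-\tau_k(x)\ge R_k-\Lambda\tau_k(y)-\Lambda/8 .$$

Multiply by $3c_{mk}\lambda_k$ and sum over $k$. By (2) and (5),

$$b_m(x,\lambda)-b_m(y,\lambda)\ge\Big(\frac32-\frac1{16}-\frac38\Big)\Lambda N_m=\tfrac{17}{16}\Lambda N_m.\tag{7}$$

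Relations (6) and (7) give $H_0(x,v,\lambda)\le H_0(y,v,\lambda)<0$, which proves (1).

Given $x\in K_0$, choose $k$ with $\delta:=1/16-3\tau_k(x)>0$. Define $z\in K_0$ by $z^m=x^m$ for $m<k$ and $z^m=p_k$ for $m\ge k$. If $\lambda$ is the $k$-th unit vector, then $u^m(x,z-x,\lambda)=0$ and $b_m(x,\lambda)\ge\delta/k$ for all $m$. Thus $\sigma_0(x,z-x)\le-\delta/k$. ∎

**Lemma 3.** *There are a set $\Gamma$, a Lipschitz map $T\colon K_0\to L_*(X,\ell_\infty(\Gamma))$ and a function $\rho\colon K_0\to(0,1]$ such that the supremum of the coordinates of $T(x)v$ equals $\rho(x)\sigma_0(x,v)$ for all $x$ and $v$.*

**Proof.** Let

$$A_r(x)=\{a\in Z:\langle a,v\rangle\le\sigma_r(x,v)\text{ for all }v\in X\}.$$

By Lemma 1 and the Hahn–Banach theorem, this is a nonempty closed convex subset of the unit ball, with support function $\sigma_r(x,\cdot)$. It decreases as $r$ increases. By (3), $\operatorname{dist}(a,A_r(x))\le16r$ for $a\in A_0(x)$, and

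$$A_r(x)\subseteq A_0(y)\quad\text{if }7\|x-y\|\le r.\tag{8}$$

In particular, $A_0$ has a constant selection near every point. A locally finite, locally Lipschitz partition of unity then gives a locally Lipschitz $h\colon K_0\to Z$ with $h(y)\in A_0(y)$.

Let $\Gamma=\{(x,a):x\in K_0,\ a\in A_0(x)\}$ and fix $(x,a)\in\Gamma$. For $n\ge0$ put $r_n=2^{-n}/16$ and choose $a_n\in A_{r_n}(x)$ with $\|a_n-a\|\le17r_n$. Define $\xi\colon[0,1/32]\to Z$ by $\xi(0)=a$, $\xi(r_{n+1})=a_n$, and affine interpolation. Then $\xi$ is $102$-Lipschitz and $\xi(r)\in A_r(x)$. Set

$$s_{x,a}(y)=(1-32r)\,\xi(r)+32r\,h(y),\qquad\text{where } r=\min\{7\|y-x\|,1/32\}.$$

By (8), $s_{x,a}(y)\in A_0(y)$. Also $s_{x,a}(x)=a$, and for an absolute constant $L$,

$$\|s_{x,a}(y)-s_{x,a}(y')\|\le L\|y-y'\|+\|h(y)-h(y')\|.$$

Put $T_0(y)v=(\langle s_\gamma(y),v\rangle)_{\gamma\in\Gamma}$. This is the adjoint of an operator $\ell_1(\Gamma)\to Z$ of norm at most $1$. The map $T_0$ is locally Lipschitz, and the supremum of the coordinates of $T_0(y)v$ is $\sigma_0(y,v)$.

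Let $\rho(x)$ be the largest $t\in(0,1]$ such that $T_0$ is $(1/t)$-Lipschitz on $\{y\in K_0:\|y-x\|<t\}$. Then $\rho$ is $1$-Lipschitz. Considering the cases $\|x-y\|<\rho(x)$ and $\|x-y\|\ge\rho(x)$, we get $\rho(x)\|T_0(x)-T_0(y)\|\le2\|x-y\|$. Hence $T=\rho T_0$ is $3$-Lipschitz. ∎

**Theorem 1.** *Let $Y=\ell_\infty(\Gamma)$, with $\Gamma$ as in Lemma 3, and let $C$ be its positive cone. There is a Lipschitz pseudomonotone operator $T\colon K_0\to L_*(X,Y)$ whose VVIP has no solution.*

**Proof.** An element of $Y$ lies in $-\operatorname{int}C$ exactly when the supremum of its coordinates is negative. Take $T$ from Lemma 3 and apply Lemma 2. ∎

We now return to a general dual space $X=Z^*$. The next theorem restricts where such an example can occur. Its use of differentiability is modelled on Asplund's argument for farthest points [1].

**Theorem 2.** *If $X=Z^*$ is separable and $T\colon K\to L_*(X,Y)$ is locally Lipschitz and pseudomonotone, then the VVIP has a solution.*

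**Proof.** A separable dual has an equivalent dual norm which is locally uniformly rotund [5, Theorem II.2.6]; we use this norm. For $p\in Z$ put $f_p(z)=\|z\|^2-\langle p,z\rangle$. This function is strictly convex, weak\* lower semicontinuous and Lipschitz on $K$. For $z_n,z\in K$, local uniform rotundity gives

$$f_p(z_n)\to f_p(z)\ \text{ and }\ \liminf_n f_p\Big(\frac{z_n+z}2\Big)\ge f_p(z)\quad\Longrightarrow\quad z_n\to z.\tag{9}$$

Suppose there is no solution. For each $x\in K$ choose $x^+\in K$ with $\sigma(x,x^+-x)<0$. The set $S(x)=\{z\in K:\sigma(x,z-x)\le0\}$ is convex and weak\* compact, and contains $x$. Let $g_p(x)$ be the unique minimiser of $f_p$ on $S(x)$, and put

$$\psi_p(x)=f_p(g_p(x))\le f_p(x),\qquad \Psi(p)=\sup_{x\in K}\psi_p(x).$$

If $x_n\to x$, then $\sigma(x_n,z-x_n)\to\sigma(x,z-x)$ uniformly in $z\in K$. Moving points slightly towards $x^+$ therefore shows that $S(x_n)\to S(x)$ in the Hausdorff metric. Hence $\psi_p$ is continuous. So is $g_p$, by (9) applied to points of $S(x)$ whose distance from $g_p(x_n)$ tends to zero. We omit the index $p$ when it is fixed.

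*Step 1. For $w\in K$ and $y_t=w+t(g(w)-w)$ we have $\liminf_{t\downarrow0}(\psi(y_t)-\psi(w))/t\ge0$.*

Let $\sigma(w,w^+-w)=-2\kappa$, fix $\eta>0$, and put

$$z_t=(1-\eta t)g(y_t)+\eta t\,w^+,\qquad y_t'=w+t(z_t-w).$$

For small $t$, convexity gives $\sigma(y_t,z_t-y_t)\le-\eta\kappa t$. Since $z_t\to g(w)$, we have $\|y_t'-y_t\|=o(t)$. Near $w$, the function $y\mapsto\sigma(y,z-y)$ is Lipschitz uniformly in $z\in K$. Thus $\sigma(y_t',z_t-y_t')<0$ for small $t$.

The vectors $z_t-y_t'$, $y_t'-w$ and $z_t-w$ are positive multiples of one another, so (1) gives $z_t\in S(w)$. Consequently $\psi(w)\le f(z_t)\le\psi(y_t)+\eta tM$, where $M=\sup_Kf-\inf_Kf$. As $\eta$ is arbitrary, the claim follows.

*Step 2. For each $p$ there are $w_n\in K$ with $\psi(w_n)\to\Psi(p)$ and $f(w_n)\to\Psi(p)$.*

Let $\delta>0$ and $\Phi=\delta f-\psi$. Ekeland's principle [7] gives $w\in K$ such that $\Phi(w)\le\inf_K\Phi+\delta^2$ and $\Phi(y)\ge\Phi(w)-\delta^2\|y-w\|$ for all $y\in K$. The first inequality implies $\psi(w)\ge\Psi(p)-\delta M-\delta^2$. In the second take $y=y_t$. Since $f(y_t)-f(w)\le t(\psi(w)-f(w))$, Step 1 yields $f(w)-\psi(w)\le\delta\operatorname{diam}K$. Now let $\delta\to0$.

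*Step 3. For some $p$ there is $z_0\in K$ with $g(z_0)=z_0$ and $\psi(z_0)=\Psi(p)$.*

The function $\Psi$ is Lipschitz on $Z$. By Preiss's theorem [13], a real Lipschitz function on a space with separable dual is Fréchet differentiable somewhere. Let $\Psi'(p)=-z_0\in X$, so that

$$\omega(r):=\sup_{\|h\|\le r}\big(\Psi(p+h)-\Psi(p)+\langle h,z_0\rangle\big)=o(r).$$

The function $f_p(z)-\langle h,z-z_0\rangle$ is convex and weak\* lower semicontinuous in $z\in S(x)$, and continuous and affine in $h$. By the minimax theorem [14], for every $x\in K$,

$$\min_{z\in S(x)}\big(f_p(z)+r\|z-z_0\|\big)=\sup_{\|h\|\le r}\big(\psi_{p+h}(x)+\langle h,z_0\rangle\big)\le\Psi(p)+\omega(r).$$

Take $x=w_n$ and $r=r_n\downarrow0$, chosen so that $\Psi(p)-\psi(w_n)=o(r_n)$. Let $z_n$ attain the minimum. Since $f(z_n)\ge\psi(w_n)$, we get $z_n\to z_0$ and $f(z_n)\to\Psi(p)$. Thus $z_0\in K$ and $f(z_0)=\Psi(p)$.

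The midpoint of $w_n$ and $z_n$ lies in $S(w_n)$, so $\liminf f((w_n+z_0)/2)\ge\Psi(p)$. By (9), $w_n\to z_0$. Hence $\psi(z_0)=\Psi(p)=f(z_0)$, as required.

*Step 4.* Let $v=z_0^+-z_0$, $y_t=z_0+tv$ and $z_t=g(y_t)$. As $t\downarrow0$, both $y_t$ and $z_t$ tend to $z_0$. Since $\sigma(y_t,z_t-y_t)\le0$ and $T$ is Lipschitz near $z_0$, there is a constant $L$ such that, for small $t>0$,

$$\sigma(z_0,z_t-z_0)\le\sigma(z_0,z_t-y_t)+t\sigma(z_0,v)\le Lt\|z_t-y_t\|+t\sigma(z_0,v)<0.$$

So $z_t\in S(z_0)\setminus\{z_0\}$. But $f(z_t)=\psi(y_t)\le\Psi(p)=f(z_0)$, whereas $z_0$ is the unique minimiser of $f$ on $S(z_0)$. This contradiction proves the theorem. ∎

Say that $K$ has the *existence property* if the VVIP is solvable for all $Y$ and $C$ as in Section 1 and every Lipschitz pseudomonotone $T\colon K\to L_*(X,Y)$.

**Corollary.**

- **(α)** *If $Z$ contains an isomorphic copy of $\ell_1$, then some weak\* compact convex subset of $Z^*$ fails the existence property. The converse holds if $Z$ has an unconditional basis.*
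- **(β)** *For a compact metric space $\Omega$, the set $P(\Omega)\subseteq C(\Omega)^*$ of probability measures has the existence property if and only if $\Omega$ is countable.*

**Proof.** Suppose that a weak\* continuous linear operator $Q$ maps $K$ onto $K_0$, and let $T$ be as in Theorem 1. Then $x\mapsto T(Qx)\circ Q$ is Lipschitz and pseudomonotone on $K$, and its VVIP has no solution.

(α) Let $Q$ be the adjoint of an embedding $\ell_1(\mathbf N\times\mathbf N)\to Z$. It is onto, so we may take for $K$ the intersection of $Q^{-1}(K_0)$ with a large closed ball. Conversely, a space with an unconditional basis which does not contain $\ell_1$ has separable dual [10], and Theorem 2 applies.

(β) If $\Omega$ is countable, then $C(\Omega)^*=\ell_1(\Omega)$ is separable and Theorem 2 applies. Otherwise $\Omega$ contains a Cantor set, which maps continuously onto the compact metrisable space $(K_0,w^*)$. Since $K_0$ is convex, Dugundji's theorem [6] extends this map to a continuous $\varphi\colon\Omega\to(K_0,w^*)$. The operator $Q\mu=\int\varphi\,d\mu$, defined coordinatewise, maps $P(\Omega)$ onto $K_0$. ∎

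Our last result concerns the original setting of [4], where $T$ is multivalued and the cone depends on $x$. Write $D(x)=Y\setminus(-\operatorname{int}C(x))$. A solution is now a point $x_0$ such that $T(x_0)(x-x_0)$ meets $D(x_0)$ for every $x\in K$. The operator is *weakly pseudomonotone* if $T(y)(y-x)$ meets $D(x)$ whenever $T(x)(y-x)$ does.

By [4, Theorem 1], such a problem is solvable if $K$ is weakly compact, the graph of $D$ is sequentially closed for the weak topology of $X$ and the norm of $Y$, $T$ is upper semicontinuous on segments for the strong operator topology (SOT), and each $T(x)$ is a norm compact set of completely continuous operators. It is noted in [4] that SOT-compactness suffices for pseudomonotone operators. For weakly pseudomonotone ones it does not.

**Theorem 3.** *The result just quoted becomes false if "norm compact" is replaced by "SOT-compact and convex", even when $X$ is a Hilbert space and $Y=\mathbf R^2$.*

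**Proof.** Let $X=\mathbf R\oplus_2\ell_2$ and $K=\{(c,u):0\le c\le1,\ \|u\|\le1\}$. For $x=(c,u)\in K$ and $w\in X$ put

$$a(x)=\Big(\|u\|-\frac12,\ \Big(\frac{u_n-c}{n}\Big)_n\Big)\in X,\qquad A_{x,w}v=\big(\langle a(x)-cw,v\rangle,\ \langle w,v\rangle\big).$$

Let $T(x)=\{A_{x,w}:\|w\|\le3\}$ and $C(x)=\{(\alpha,\beta):\alpha+c\beta\ge0\}$.

Here $D(x)=C(x)$, and its graph is closed in the required sense. All the operators have rank at most two. The map $(x,w)\mapsto A_{x,w}$ is affine in $w$, and continuous into the SOT when $x$ carries the norm topology and $w$ the weak topology. Since the ball $\|w\|\le3$ is weakly compact, $T$ is SOT-upper semicontinuous with SOT-compact convex values.

For $y=(c',u')\in K$,

$$A_{y,w}v\in D(x)\iff\langle a(y),v\rangle+(c-c')\langle w,v\rangle\ge0.\tag{10}$$

As $\|(1/n)_n\|<2$, we have

$$\langle a(y),y-x\rangle+3|c-c'|\,\|y-x\|\ge\langle a(x),y-x\rangle .$$

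Together with (10), this shows that $T$ is weakly pseudomonotone.

By (10), a solution $x=(c,u)$ would satisfy $\langle a(x),y-x\rangle\ge0$ for all $y\in K$. If $c=0$, the choice $y=0$ gives $u=0$, and then $y=(1,0)$ violates the inequality. If $c>0$, the choice $y=(0,u)$ gives $\|u\|\le1/2$. Then $u$ may be varied in every direction, so $u_n=c$ for all $n$, which is impossible in $\ell_2$. ∎

**Remark 1.** For the operator of Theorem 1, scalarisation fails even with weights depending on the point. If $x\mapsto f_x\circ T(x)$ were pseudomonotone for some choice of $f_x\in\Delta$, Fan's lemma would give $x_0$ with $f_y(T(y)(y-x_0))\ge0$ for all $y$. As in Proposition 1, $x_0$ would solve the VVIP.

**Remark 2.** Among separable preduals $Z$, our results leave undecided only those which contain no copy of $\ell_1$ but have nonseparable dual, such as the James tree space. We do not know whether all weak\* compact convex subsets of their duals have the existence property.
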